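# Confidence Bands for the Kaplan–Meier Estimator with Adaptive Observation Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learners often see a random quantity only up to a depth that they have chosen from past data, such as a stock level, an order size or a time limit. The standard estimator for such data is the Kaplan–Meier estimator. Its known uniform guarantees either require non-adaptive censoring or deteriorate with the size of the support. We remove both restrictions. For every distribution and every adaptive choice of depths, with probability $1-\delta$, the error at a point covered by $N$ of the depths is at most
$$\sqrt{\frac{\log\log N+\log(1/\delta)}{2N}}$$
up to lower-order terms, simultaneously for all points and all rounds. The leading constant is optimal even for $N$ uncensored samples. We also prove a Kullback–Leibler version in terms of Peto's effective sample size. In contrast, adaptive depths can make the error exceed Greenwood's standard error by a factor of order $\sqrt{\log T}$ after $T$ rounds.

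## 1 Introduction

Censored feedback is common in online learning. A retailer sees demand only up to the stock on hand, and a trader sees liquidity only up to the size of the order. In these examples the *observation depth* depends on what was observed earlier.

Without censoring, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality bounds the error of the empirical distribution function uniformly, whatever the distribution [2, 3]. Bitouzé, Laurent and Massart [4] obtained an analogue for the Kaplan–Meier estimator [5] with i.i.d. depths. For adaptive depths, Ganchev et al. [6] proved a bound that grows with the number of support points, and so says nothing about continuous distributions. This leaves a basic question: *does the Kaplan–Meier estimator satisfy a distribution-free DKW-type inequality under adaptive censoring, and what does adaptivity cost?*

Neither standard tool answers it. The martingales of survival analysis run along positions, and they fail when a depth depends on what earlier rounds revealed at later positions. Martingales along rounds remain valid, but they obey no uniform law of large numbers over thresholds [7].

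We start from the idea that Yasuda, Nakamura and Nguyen [1] used for ranking bandits. When the depth is known, one can update each statistic only on confirmed exposures. Every exposure is then a direct Bernoulli sample, and the exposed positions form a prefix. We view the Kaplan–Meier estimator as this update rule applied to hazards. The Bernoulli property lets us embed adaptive data in a non-adaptive array. The prefix property lets us bound the error by an average of likelihood ratios over intervals.

Our contributions are as follows:

- We give a confidence band with explicit constants that is valid at all points and rounds, for any distribution and any adaptive depths (Theorem 2).
- We bound the error at each point by the number of depths that cover it, with the optimal leading constant (Theorem 3). To first order, adaptivity costs nothing in this bound.
- We show that two natural alternatives fail: the empirical frequency among sufficiently deep rounds, and Greenwood's standard error (Theorem 1).

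### Related Work

For i.i.d. depths, Wellner [8] bounded the unspecified constant in [4], and Goldberg [9] derived learning bounds from that inequality. Recent work treats independent non-identically distributed samples [10] and variance-adaptive Kaplan–Meier bounds for bandits [11]. Howard and Ramdas [12] gave time-uniform DKW bands without censoring. With censoring, the anytime bands of [13] weight observations by the censoring probabilities, and those of [14] are asymptotic.

The closest work is [6]. Huh et al. [15] proved almost sure convergence of a Kaplan–Meier inventory policy for discrete demand. Han et al. [16] met the same dependence in first-price auctions, where they used a different estimator and a staged partition of the samples. The conflict between the two time scales already appears in [17]. Our result concerns the unmodified estimator and assumes no control over data collection. We know of no earlier support-free bound in this setting.

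| | Depths | Distribution | Order of the error at $x$ |
|---|---|---|---|
| [12] | No censoring | Any | $\sqrt{(\log\log T+\log(1/\delta))/T}$ |
| [4] | I.i.d. | Any | $\sqrt{\log(1/\delta)/T}\,/\,\mathbb P\{V\ge x\}$ |
| [6] | Adaptive | On $\{0,\dots,L\}$ | $x\sqrt{\log(L/\delta)/n}$ |
| This work | Adaptive | Any | $\sqrt{(\log\log N+\log(1/\delta))/N}$ |

*Table 1: Uniform error bounds. Here $N$ counts the depths that cover $x$, and $n\le N$ counts the exposures of $x$.*

Several ingredients of our proof are known. The array is the reward-table model of bandit theory [18, Section 4.6]. Without censoring, our likelihood ratios are of the form used by Reeve [19]. Summation by parts against monotone Kaplan–Meier weights appears in Gill [20]. The repeated use of Doob's inequality is due to Cairoli [21], and the method of mixtures to Robbins [22]. A $\sqrt{\log T}$ cost of adaptivity is also known in linear regression [23].

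## 2 Problem Setting

Let $S(x)=\mathbb P\{X>x\}$ be the unknown survival function of a random variable $X\in(0,\infty]$. In round $t=1,2,\dots$, a depth $V(t)\in[0,\infty]$ is selected and a copy $X(t)$ of $X$ is drawn. The learner sees $X(t)$ if $X(t)\le V(t)$. Otherwise it learns only that $X(t)>V(t)$.

Let $(\mathcal F_t)$ be a filtration to which $(V(t),X(t))$ is adapted. Our only assumption is that **$X(t)$ is independent of $(\mathcal F_{t-1},V(t))$**. The rule that selects the depths may be deterministic or randomized, and it may even use $S$.

For a position $x\in(0,\infty)$, define the depth, exposure and hit counts by
$$
\begin{aligned}
N_t(x)&=\#\{\tau\le t: V(\tau)\ge x\},\\
n_t(x)&=\#\{\tau\le t: V(\tau)\ge x,\ X(\tau)\ge x\},\\
h_t(x)&=\#\{\tau\le t: V(\tau)\ge x,\ X(\tau)=x\}.
\end{aligned}
$$
The Kaplan–Meier estimator is
$$
\hat S_t(x)=\prod_{z\le x:\ h_t(z)>0}\left(1-\frac{h_t(z)}{n_t(z)}\right).
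$$
The goal is to bound $|\hat S_t(x)-S(x)|$ for all $t$ and $x$ at once. We write $d(p,s)$ for the Kullback–Leibler divergence between Bernoulli distributions with means $p$ and $s$.

## 3 Proposed Method

For $n_t(x)\ge1$, define the *effective sample size*
$$
m_t(x)=\frac{n_t(x)}{\hat S_t(x-)}.
$$
This is the sample size behind the standard error of Peto et al. [24]. It lies in $[1,t]$, and it equals $t$ when there is no censoring.

Fix $\delta\in(0,1)$ and a target sample size $\mu\ge1$, for example $\mu=1$. Put
$$
\Lambda(m)=e+\left|\log\frac m\mu\right|,\qquad y(m)=\log\frac{\Lambda(m)}{\delta},\qquad \beta(m)=y(m)+10\log y(m)+80.
$$

**Algorithm 1** (Confidence band). After each round $t$:

1. Update the exposure and hit counts at the positions $x\le\min\{X(t),V(t)\}$.
2. Compute $\hat S_t$ and $m_t$.
3. At each $x$ with $n_t(x)\ge1$, report $\hat S_t(x)\pm\sqrt{\beta(m_t(x))/(2m_t(x))}$.

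We have $\beta\ge81$, and $\beta$ is Lipschitz in $\log m$ with constant $11/e<5$. Consequently,
$$
\beta(m)/m\ \text{ is decreasing},\qquad m\beta(m)\ \text{ is increasing}.\tag{1}
$$

## 4 Error Analysis

### 4.1 Lower Bounds for Standard Alternatives

A simpler estimator of $S(x)$ is the frequency $\tilde S_t(x)$ of $\{X(\tau)>x\}$ among the $N_t(x)$ rounds with $V(\tau)\ge x$. The usual measure of the error of $\hat S_t(x)$ is Greenwood's standard error $\hat S_t(x)\sqrt{\Gamma_t(x)}$, where
$$
\Gamma_t(x)=\sum_{z\le x:\ h_t(z)>0}\frac{h_t(z)}{n_t(z)\,(n_t(z)-h_t(z))}.
$$

**Theorem 1.**

*(a) There are a distribution and a depth rule such that, for every $T$, some data-dependent $x$ satisfies $N_T(x)\sim\mathrm{Binomial}(T,1/2)$, $S(x)=1/2$, and $\tilde S_T(x)=0$ whenever $N_T(x)\ge1$.*

*(b) For every integer $L\ge1$ and $T=64^L$, there are a distribution and a depth rule such that, with probability $1-O(1/L)$,*
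$$
S(L)-\hat S_T(L)\ge\frac{\sqrt L}{50}\,\hat S_T(L)\sqrt{\Gamma_T(L)}.
$$

*Proof.* See Appendix A. ∎

Part (b) concerns a single fixed position. It shows that the worst-case coverage of Greenwood's interval tends to zero, even if the interval is widened by a factor $o(\sqrt{\log T})$.

### 4.2 Finite-Time Upper Bounds

**Theorem 2.** *For any distribution and any depth rule, the following holds with probability at least $1-\delta$. For all $t$ and $x$ with $n_t(x)\ge1$, writing $m=m_t(x)$,*
$$
|\hat S_t(x)-S(x)|\le\sqrt{\frac{\beta(m)}{2m}},\tag{2}
$$
*and, if $0<S(x)<1$,*
$$
m\,d\bigl(\hat S_t(x),S(x)\bigr)\le\beta(m)+8\log\frac1{4S(x)(1-S(x))}.\tag{3}
$$

*Proof.* See Appendices B and C. ∎

*Remark 1.* At a fixed horizon $T$, take $\mu=T$. Then (1) and (2) give a DKW inequality with no iterated logarithm in $T$. With probability at least $1-\delta$,
$$
\sup_{x:\,n_T(x)\ge1}\frac{m_T(x)}T\,|\hat S_T(x)-S(x)|\le\sqrt{\frac{\log(e/\delta)+10\log\log(e/\delta)+80}{2T}}.
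$$

The learner controls $N_t(x)$ rather than $m_t(x)$, and the two can be very different. In the example of Theorem 1(a), about $T/2$ depths cover a position that is never exposed. Nevertheless, the same leading term holds with $N_t(x)$.

**Theorem 3.** *For any distribution and any depth rule, with probability at least $1-2\delta$, for all $t$ and $x$ with $N=N_t(x)\ge1$,*
$$
|\hat S_t(x)-S(x)|\le\varepsilon(N):=\sqrt{\frac{\beta(N)}{2N}}+170\,\frac{\beta(N)+3\log N}{N}.\tag{4}
$$

*Proof.* See Appendices B and D. ∎

*Remark 2.* For i.i.d. depths, $N_T(x)$ is about $T\,\mathbb P\{V\ge x\}$. Our bound then scales as $\mathbb P\{V\ge x\}^{-1/2}$, up to an iterated logarithm, whereas that of [4] scales as $\mathbb P\{V\ge x\}^{-1}$.

### 4.3 Asymptotic Optimality

For fixed $\delta$ and $\mu$, we have $\beta(N)/\log\log N\to1$. Applying Theorem 3 and letting $\delta\downarrow0$ gives the following.

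**Corollary 1.** *For any distribution and any depth rule, almost surely,*
$$
\limsup_{k\to\infty}\ \sup_{(t,x):\,N_t(x)\ge k}\sqrt{\frac{2N_t(x)}{\log\log N_t(x)}}\;|\hat S_t(x)-S(x)|\le1.
$$

Take $V(t)=\infty$ and a position with $S(x)=1/2$. The law of the iterated logarithm for a fair coin then gives equality. In the same example, the central limit theorem shows that the coefficient of $\log(1/\delta)$ in Remark 1 cannot be reduced. Both leading coefficients of the band are therefore optimal.

## 5 Application to Learning from Adaptive Logs

Consider the allocation problem of [6] with $K$ venues. Sending $v_k$ units to venue $k$ has total value
$$
U(v)=\sum_k\mathbb E\min\{X_k,v_k\}=\sum_k\int_0^{v_k}S_k(x)\,dx.
$$
Suppose that the logs were produced by an arbitrary adaptive policy and end at an arbitrary data-dependent round. Let $\varepsilon_k(x)$ be the minimum of $1$ and the bound (4) for venue $k$, with $\varepsilon_k(x)=1$ if no depth covers $x$. Let $\hat v$ maximize $\sum_k\int_0^{v_k}(\hat S_k-\varepsilon_k)$ over the feasible allocations.

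With probability at least $1-2K\delta$, we have $S_k-2\varepsilon_k\le\hat S_k-\varepsilon_k\le S_k$ for all $k$. Hence every feasible $v$ satisfies
$$
U(v)-U(\hat v)\le2\sum_k\int_0^{v_k}\varepsilon_k(x)\,dx.
$$
This guarantee needs no propensities, sample splitting or discretization. It depends only on how often the logs covered the comparator $v$.

## 6 Conclusion

The Kaplan–Meier estimator satisfies a distribution-free, time-uniform DKW inequality under arbitrary adaptive censoring. Its leading term at each point is the optimal one for an uncensored sample whose size is the number of depths covering that point. Greenwood's standard error admits no such guarantee. The lower-order constants in our bounds are large and have not been optimized. Reducing them, and determining the exact worst-case inflation of Greenwood's standard error, remain open.

## References

1. T. Yasuda, A. Nakamura, D. H. Nguyen. Ranking bandits for carousel interfaces with observable browsing depth. arXiv, October 2026.
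2. A. Dvoretzky, J. Kiefer, J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.*, 1956.
3. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
4. D. Bitouzé, B. Laurent, P. Massart. A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.*, 1999.
5. E. L. Kaplan, P. Meier. Nonparametric estimation from incomplete observations. *JASA*, 1958.
6. K. Ganchev, M. Kearns, Y. Nevmyvaka, J. Wortman Vaughan. Censored exploration and the dark pool problem. *UAI*, 2009. arXiv:1205.2646.
7. A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 2015.
8. J. A. Wellner. On an exponential bound for the Kaplan–Meier estimator. *Lifetime Data Anal.*, 2007.
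9. Y. Goldberg. Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991.
10. M. Bladt, A. Henzi, B. van den Heuvel, J. Ziegel. Survival isotonic distributional regression. arXiv:2608.02914.
11. Y. Cui, A. Papanicolaou. Variance-adaptive upper confidence bounds for multi-armed bandits with Kaplan–Meier survival estimation. arXiv:2611.24988.
12. S. R. Howard, A. Ramdas. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*, 2022.
13. B. Hultberg, D. Zachariah, A. H. Ribeiro. Anytime valid confidence bands for distribution functions. arXiv:2610.36149.
14. E. Musta, V. Patilea. Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.
15. W. T. Huh, R. Levi, P. Rusmevichientong, J. B. Orlin. Adaptive data-driven inventory control with censored demand based on Kaplan–Meier estimator. *Oper. Res.*, 2011.
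16. Y. Han, Z. Zhou, T. Weissman. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.
17. T. Sellke, D. Siegmund. Sequential analysis of the proportional hazards model. *Biometrika*, 1983.
18. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
19. H. W. J. Reeve. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.
20. R. D. Gill. Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.*, 1983.
21. R. Cairoli. Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, 1970.
22. H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.
23. K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv, 2021.
24. R. Peto et al. Design and analysis of randomized clinical trials requiring prolonged observation of each patient, II. *Br. J. Cancer*, 1977.
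25. E. Ordentlich, M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Trans. Inform. Theory*, 2005.

## Appendix A. Proof of Theorem 1

**(a)** Let $X$ be uniform on $\{1,4\}$. Maintain an open interval, initially $(2,3)$, and use its midpoint as the depth. Keep the left half if $X(t)=1$, and the right half otherwise. For $x$ in the interval remaining after round $T$, we have $V(t)\ge x$ exactly when $X(t)=1$. All three claims follow.

**(b)** Let $X\in\{1,\dots,L,\infty\}$ have hazards $\theta_j=\mathbb P\{X=j\mid X\ge j\}=4^{-j}$. Put $b_j=4^{3L-j}$ and $\sigma^2=\theta_j/b_j=4^{-3L}$.

The rule runs stages $j=L,L-1,\dots,1$. Stage $j$ uses depth $j$ until position $j$ has at least $b_j$ exposures. If its empirical hazard is then below $\theta_j$, the stage continues until there are at least $2b_j$ exposures. After stage $1$ the depth is $0$.

Generate the observations from independent columns of i.i.d. $\mathrm{Bernoulli}(\theta_j)$ variables, reading the next entry of column $j$ at each exposure of $j$. Let $\xi_j$ and $\xi_j'$ be the centered means of the first two blocks of $b_j$ entries. Define the independent variables
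$$
e_j=\xi_j\,\mathbf 1\{\xi_j\ge0\}+\tfrac12(\xi_j+\xi_j')\,\mathbf 1\{\xi_j<0\}.
$$

Let $\mathcal E$ be the event that, for every $j$, fewer than half of the first $b_j$ entries of column $j$ are hits. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le Le^{-16^L/8}$.

When stage $j<L$ begins, the number of misses at $j$ equals the number of exposures of $j+1$. On $\mathcal E$, downward induction shows that this number is at most $2b_{j+1}=b_j/2$, so position $j$ has fewer than $b_j$ exposures. Later stages do not expose $j$. Thus, on $\mathcal E$, position $j$ ends with $b_j$ or $2b_j$ exposures and empirical hazard $\theta_j+e_j\le5/8$. All stages finish within $2b_1\le T$ rounds.

We have $\frac34\sigma^2\le\mathbb E\xi_j^2\le\sigma^2$. Since $b_j\theta_j(1-\theta_j)\ge1$, the binomial fourth moment satisfies $\mathbb E\xi_j^4\le4(\mathbb E\xi_j^2)^2$. Hölder's inequality gives
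$$
\mathbb Ee_j=\frac{\mathbb E|\xi_j|}4\ge\frac{(\mathbb E\xi_j^2)^{3/2}}{4(\mathbb E\xi_j^4)^{1/2}}\ge\frac\sigma{10}.
$$
Also $\mathbb Ee_j^2\le2\sigma^2$. By Chebyshev's inequality, $\sum_je_j/(1-\theta_j)\ge L\sigma/20$ with probability at least $1-1600/L$.

Since $1/b_j\le\sigma4^{j-L}$, we have $\mathbb E\sum_j|e_j|/b_j\le2\sigma^2$. Hence $\sum_j|e_j|/b_j\le L\sigma^2$ with probability at least $1-2/L$.

On these two events and $\mathcal E$,
$$
\Gamma_T(L)\le3\sum_j\frac{\theta_j+|e_j|}{b_j}\le6L\sigma^2
$$
and
$$
\frac{S(L)}{\hat S_T(L)}-1\ge\log\frac{S(L)}{\hat S_T(L)}=-\sum_j\log\left(1-\frac{e_j}{1-\theta_j}\right)\ge\frac{L\sigma}{20}.
$$
The result follows from $20\sqrt6<50$. ∎

## Appendix B. Reduction to Finitely Many Positions

It suffices to prove Theorems 2 and 3 when $X\in\{1,\dots,L,\infty\}$, $V(t)\in\{0,\dots,L\}$, $x\in\{1,\dots,L\}$ and $t\le T$, for arbitrary finite $L$ and $T$. The restriction on $t$ is removed by letting $T\to\infty$.

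To treat the general model, fix an integer $r$, let $L=r2^r$, and apply the map $z\mapsto\lceil2^rz\rceil$ to all $X(t)$ and $V(t)$. Replace values above $L$ by $\infty$ for $X(t)$, and by $L$ for $V(t)$. The rounded process satisfies the assumption of Section 2 with the same filtration.

Fix a realization and a pair $(t,x)$. For all large $r$, rounding preserves the order relations, including ties, among $x$ and the finite values of $X(\tau),V(\tau)$ for $\tau\le t$. The rounded process then has the same $\hat S_t,n_t,m_t,N_t$ at position $\lceil2^rx\rceil$ as the original process has at $x$. Its survival probability there tends to $S(x)$ by right-continuity.

Thus a violation of (2), (3) or (4) implies the same violation in the rounded process for all large $r$. Fatou's lemma transfers the probability bounds.

From now on we work in the finite model. We write $S_j,\hat S_j,n_j,h_j,m_j,N_j$ for the values at position $j$, usually omitting $t$, and we set $S_0=\hat S_0=1$. Let $\theta_j=\mathbb P\{X=j\mid X\ge j\}$, with $\theta_j=0$ if $S_{j-1}=0$.

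## Appendix C. Proof of Theorem 2

Let $\omega_{i,k}\in\{0,1\}$ indicate a hit at the $k$th exposure of position $i$. After round $T$, extend every column indefinitely with fresh independent $\mathrm{Bernoulli}(\theta_i)$ variables.

**Lemma 1.** *For each $0\le t\le T$, conditionally on $\mathcal F_t$, the entries $\omega_{i,k}$ with $k>n_t(i)$ are independent $\mathrm{Bernoulli}(\theta_i)$ variables.*

*Proof.* Refine the filtration as follows. In each round, first reveal the depth, then the hit indicators of the exposed positions from left to right, and finally the remaining information of that round. After round $T$, reveal the fresh entries cyclically. Before each step we know which entry, if any, will be revealed. By the assumption of Section 2, an entry of column $i$ is conditionally $\mathrm{Bernoulli}(\theta_i)$.

Take finitely many functions $f_{i,k}:\{0,1\}\to[0,\infty)$ with mean one under $\mathrm{Bernoulli}(\theta_i)$. The running product of $f_{i,k}(\omega_{i,k})$ over the entries revealed after round $t$ is a bounded martingale. Hence
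$$
\mathbb E\Bigl[\prod_{(i,k):\,k>n_t(i)}f_{i,k}(\omega_{i,k})\Bigm|\mathcal F_t\Bigr]=1.
$$
Choosing normalized indicator functions identifies the conditional law. ∎

For a function of the array, let $\mathbb E_t$ denote integration over the entries not yet used at round $t$. By Lemma 1, this is the conditional expectation given $\mathcal F_t$.

**Lemma 2.** *Let $Z_1,\dots,Z_J\ge0$ be independent with mean one, and suppose that $\prod_i\mathbb EZ_i^2\le e^B$ for some $B\ge1$. Then*
$$
\mathbb E\max_{1\le u\le j\le J}\prod_{i=u}^jZ_i\le7B^2.
$$

*Proof.* Let $q=2B$ and $p=q/(q-1)\in(1,2]$. Put $C_j=\max_{1\le u\le j+1}\prod_{i=u}^jZ_i$, where an empty product is one. Since $C_j\ge C_{j-1}Z_j$, the sequence $(C_j)$ is a submartingale. Moreover, $C_J$ is the maximum of the martingale obtained by multiplying $Z_J,Z_{J-1},\dots$ in turn.

Let $Z=\prod_iZ_i$. Two applications of Doob's $L^p$ inequality give $\|\max_jC_j\|_p\le q^2\|Z\|_p$. By Hölder's inequality,
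$$\mathbb EZ^p\le(\mathbb EZ)^{2-p}(\mathbb EZ^2)^{p-1}\le e^{B(p-1)}.$$
Thus $\|Z\|_p\le e^{B/q}=\sqrt e$, and $4\sqrt e<7$. ∎

We compare $S$ with the alternatives $S+\kappa(1-S)$, where $\kappa<1$ and $\kappa\ne0$. Put
$$
r_j=1-\kappa+\frac{\kappa}{S_j}.
$$
Call $j$ *admissible* for $\kappa$ if $S_j>0$ and $r_j>0$. The admissible positions form a prefix, and $r_0=1$.

At an admissible position $i$, assign the factor $(1-\kappa)/r_{i-1}$ to a hit and the factor $r_i/r_{i-1}$ to a miss. Using $S_i=(1-\theta_i)S_{i-1}$, the factor has mean one and variance
$$
\chi_i=\frac{\theta_i(1-\theta_i)\kappa^2}{S_i^2r_{i-1}^2}=\frac{\kappa^2}{S_{i-1}r_{i-1}^2}\left(\frac1{S_i}-\frac1{S_{i-1}}\right).
$$
Let $H_j=\kappa^{-2}\sum_{i\le j}\chi_i$. Then
$$
H_j\le\frac1{S_j^2\min\{1,r_j\}}.\tag{5}
$$
For $\kappa>0$, this follows from $r_{i-1}\ge1$ and $S_{i-1}\ge S_j$. For $\kappa<0$, we have $r_{i-1}\ge r_i$ and $r_{i-1}-r_i=|\kappa|(1/S_i-1/S_{i-1})$, so
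$$
H_j\le\frac1{S_j|\kappa|}\sum_{i\le j}\left(\frac1{r_i}-\frac1{r_{i-1}}\right)=\frac{1-S_j}{S_j^2r_j}.
$$

The log-likelihood ratio observed at position $i$ is
$$
l_i=h_i\log(1-\kappa)+(n_i-h_i)\log r_i-n_i\log r_{i-1}.
$$
Also define
$$
g(\kappa;p,s)=(1-p)\log(1-\kappa)+p\log(1-\kappa+\kappa/s).
$$
The next lemma is deterministic. It is the step that uses the prefix structure of exposures.

**Lemma 3.** *Suppose that $j$ is admissible and $n_j\ge1$. Then $m_1\ge\dots\ge m_j$, and there is a probability vector $(\pi_1,\dots,\pi_j)$ such that*
$$
m_j\,g(\kappa;\hat S_j,S_j)=\sum_{u=1}^j\pi_u\sum_{i=u}^jl_i,\qquad\sum_{u=1}^j\pi_u\log\frac{m_u}{m_j}\le1.
$$

*Proof.* For $i\le j$, we have $n_i=m_i\hat S_{i-1}$ and $n_i-h_i=m_i\hat S_i$. Every exposure of $i+1$ is a miss at $i$, so $n_{i+1}\le n_i-h_i$. This gives $m_{i+1}\le m_i$ for $i<j$. Furthermore,
$$
\frac{l_i}{m_i}=(\hat S_{i-1}-\hat S_i)\log(1-\kappa)+\hat S_i\log r_i-\hat S_{i-1}\log r_{i-1}.
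$$
The sum over $i\le j$ telescopes to $g(\kappa;\hat S_j,S_j)$.

Set $c_0=0$, $c_u=m_j/m_u$ and $\pi_u=c_u-c_{u-1}\ge0$. Summation by parts gives the identity. Finally, $\sum_u\pi_u\log(1/c_u)\le\int_0^1\log(1/c)\,dc=1$. ∎

**Lemma 4.** *For each $\kappa$ there is a nonnegative function $W(\kappa)$ of the array, jointly measurable in $\kappa$ and the array, with $\mathbb EW(\kappa)\le1$ and the following property. For every $t\le T$ and every admissible $j$ with $n_j\ge1$,*
$$
m_j\,g(\kappa;\hat S_j,S_j)\le\log\mathbb E_tW(\kappa)+3\log\bigl(\max\{1,\kappa^2m_j\}\max\{1,H_j\}\bigr)+11.
$$

*Proof.* Let $Z_i(k)$ be the product of the factors of the first $k$ entries of column $i$. It has mean one, and $\mathbb EZ_i(k)^2\le e^{k\chi_i}$.

For integers $a,b\ge0$, put $k_a=\lfloor2^a/\kappa^2\rfloor$. Let $M_{a,b}$ be the maximum of $\prod_{i=u}^jZ_i(k_a)$ over $1\le u\le j$ with $j$ admissible and $H_j\le2^b$. An empty maximum is zero. Lemma 2 with $B=2^{a+b}$ gives $\mathbb EM_{a,b}\le7\cdot4^{a+b}$. Hence
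$$
W(\kappa)=\frac1{28}\sum_{a,b\ge0}8^{-(a+b)}M_{a,b}
$$
has mean at most one.

Given $u\le j$, choose the smallest $a,b\ge0$ with $2^a\ge\kappa^2n_u$ and $2^b\ge H_j$. For $u\le i\le j$ we have $n_i\le n_u\le k_a$. The factors of unused entries integrate to one, so
$$
\exp\Bigl(\sum_{i=u}^jl_i\Bigr)=\mathbb E_t\prod_{i=u}^jZ_i(k_a)\le\mathbb E_tM_{a,b}\le28\cdot8^{a+b}\,\mathbb E_tW(\kappa).
$$
Since $n_u\le m_u$ and $m_u\ge m_j$,
$$
2^{a+b}\le4\,\frac{m_u}{m_j}\max\{1,\kappa^2m_j\}\max\{1,H_j\}.
$$
Take logarithms and average over $u$ with the weights of Lemma 3. The additive constant is at most $\log(28\cdot64)+3<11$. ∎

*Proof of Theorem 2.* Let $\nu$ be the law of $\kappa=\pm e^\zeta/\sqrt\mu$, where the sign is uniform and independent of $\zeta$, and $\zeta\in\mathbb R$ has density
$$
\frac1{2(e+|\zeta|)\log^2(e+|\zeta|)}.
$$
Set $W(\kappa)=0$ for $\kappa\ge1$. The process $W_t=\int\mathbb E_tW(\kappa)\,\nu(d\kappa)$ is a nonnegative martingale with mean at most one. By Doob's maximal inequality, with probability at least $1-\delta$, we have $W_t<1/\delta$ for all $t\le T$. We show that (3) holds on this event.

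Fix $t$ and $j$ with $n_j\ge1$ and $0<S_j<1$. Write $s=S_j$, $p=\hat S_j$, $m=m_j$ and $w=s(1-s)$. Evaluate $\Lambda,y,\beta$ at $m$, and put
$$
A=\log\frac1{4w}\ge0,\qquad\gamma=\beta+8A.
$$
Since $81\le\beta\le81y$, we have $10\log\gamma\le10\log\beta+A\le10\log y+44+A$. Therefore
$$
\gamma-10\log\gamma\ge y+7A+36\ge y+7\log(1/w)+26.\tag{6}
$$

Suppose that $m\,d(p,s)>\gamma$. Choose $s^*$ strictly between $s$ and $p$ with $m\,d(s^*,s)=\gamma$. Let $\kappa^*=(s^*-s)/(1-s)$ and
$$
I=\{\tau\kappa^*:\ 1-2/\gamma\le\tau\le1-1/\gamma\}.
$$

*A lower bound on $\mathbb E_tW(\kappa)$ for $\kappa=\tau\kappa^*\in I$.* We have $\kappa<1$ and $r_j=1-\tau+\tau s^*/s\ge1/\gamma$. Thus $j$ is admissible, and (5) gives $H_j\le\gamma/s^2$. The inequalities $2(s^*-s)^2\le d(s^*,s)\le(s^*-s)^2/w$ give
$$
w\le\kappa^2m\le\frac{\gamma}{(1-s)^2}.\tag{7}
$$
The function $g$ is affine in $p$, with a slope of the same sign as $\kappa$. It is concave in $\kappa$ and vanishes at $\kappa=0$. Hence
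$$
g(\kappa;p,s)\ge g(\kappa;s^*,s)\ge\tau\,g(\kappa^*;s^*,s)=\tau\,d(s^*,s)\ge\frac{\gamma-2}m.
$$
Lemma 4 now yields
$$
\log\mathbb E_tW(\kappa)\ge\gamma-6\log(\gamma/w)-13.\tag{8}
$$

*A lower bound on $\nu(I)$.* The values $\zeta=\log(|\kappa|\sqrt\mu)$ for $\kappa\in I$ form an interval of length at least $1/\gamma$. By (7), they satisfy
$$e+|\zeta|\le\Lambda+\log(\gamma/w)\le\Lambda\gamma/w.$$
By (6), $\log(\Lambda\gamma/w)\le\gamma$. Consequently, $\nu(I)\ge w/(4\Lambda\gamma^4)$.

Combining this with (8) and (6),
$$
\log W_t\ge\gamma-10\log\gamma-7\log(1/w)-\log\Lambda-15>y-\log\Lambda=\log(1/\delta).
$$
This contradiction proves (3).

For (2), we use the following refinement of Pinsker's inequality [25]. For $p\in[0,1]$ and $s\in(0,1)$,
$$
d(p,s)\ge\varphi(s)(p-s)^2,\qquad\varphi(s)=\frac{\log((1-s)/s)}{1-2s},\quad\varphi(1/2)=2.
$$
With $z=1-2s$,
$$
\varphi(s)=\sum_{k\ge0}\frac{2z^{2k}}{2k+1}\ge2+\frac23\sum_{k\ge1}\frac{z^{2k}}k=2+\frac23A.
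$$
Therefore (3) and $\beta\ge24$ imply
$$
m(p-s)^2\le\frac{\beta+8A}{2+2A/3}\le\frac\beta2.
$$
Finally, if $S_j\in\{0,1\}$ and $n_j\ge1$, then $\hat S_j=S_j$ almost surely. ∎

## Appendix D. Proof of Theorem 3

We may assume that $\mathbb P\{X=j\}\le1/T$ at every finite position. To arrange this, split each position into $T$ consecutive positions, place $X(t)$ uniformly in its block using independent randomness, and multiply the depths by $T$. No censoring occurs inside a block, so the Kaplan–Meier product telescopes. The values of $S$, $\hat S$ and $N$ at the ends of the blocks are unchanged.

Put $\ell(N)=\beta(N)+3\log N$. As in (1), both $\ell(N)/N$ and $\varepsilon(N)$ are decreasing.

For a position $z$, list the values $X(t)$ from the rounds with $V(t)\ge z$, and pad the list with independent copies after round $T$. Each decision to include a value is made before that value is drawn, so the list is i.i.d. Let $Q_z(N)$ count the values greater than $z$ among the first $N$. Call $(z,N)$ *deficient* if
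$$
Q_z(N)<NS_z-1-\sqrt{2NS_z\,\ell(N)}.
$$
For $1\le i\le N$, let $z_{N,i}$ be the last position $z\ge0$ with $S_z\ge i/N$.

**Lemma 5.** *With probability at least $1-\delta$, there is no deficient pair $(z,N)$ with $z\ge1$ such that either $z=z_{N,i}$ for some $i$, or $z$ occurs among the first $N$ values of its own list.*

*Proof.* By the multiplicative Chernoff bound, a fixed pair is deficient with probability at most $e^{-\ell(N)}$. The same bound holds conditionally on a specified one of the first $N$ values being $z$. Indeed, $Q_z(N)$ is then binomial with mean in $[NS_z-1,NS_z]$. The failure probability is therefore at most
$$
\sum_{N\ge1}\Bigl(N+\sum_zN\,\mathbb P\{X=z\}\Bigr)e^{-\ell(N)}\le\sum_{N\ge1}\frac{2\delta e^{-80}}{N^2}\le\delta.\qquad∎
$$

**Lemma 6.** *Assume that the conclusions of Theorem 2 hold. Let $1\le N\le N_z$ and $\ell=\ell(N)$. If $(z,N)$ is not deficient and $S_z\ge100\ell/N$, then*
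$$
|\hat S_z-S_z|\le\sqrt{\frac{\beta(N)}{2N}}+\frac{63\ell}N.
$$

*Proof.* The case $S_z=1$ is trivial. Write $s=S_z$ and $p=\hat S_z$, and put
$$\Delta=|p-s|,\qquad M=\max\{p,s\},\qquad\rho=\sqrt{\ell/(Ns)}\le1/10.$$
Since $(z,N)$ is not deficient, $n_z-h_z\ge Q_z(N)\ge Ns(1-2\rho)>0$. Using $n_z-h_z=m_zp$, we find that $\tilde m=\min\{m_z,N\}\ge1$ satisfies
$$
\tilde m\ge N(1-2\rho)\,s/M.\tag{9}
$$
By (1), inequalities (2) and (3) remain true with $\tilde m$ in place of $m_z$. Also $\beta(\tilde m)\le\beta(N)+5\log N$.

We claim that $\tilde m\Delta^2\le10M\ell$. If $s>1/2$, this follows from (2). If $s\le1/2$, then $4s(1-s)\ge1/N$, and (3) gives $\tilde m\,d(p,s)\le\beta(N)+13\log N\le5\ell$. The claim then follows from $d(p,s)\ge\Delta^2/(2M)$.

The claim and (9) give $\Delta/M\le\sqrt{20}\,\rho\le4.5\rho$. Hence $M\le2s$ and $\Delta\le9s\rho$. Since $s/M\ge1-\Delta/M$, (9) also gives $\tilde m/N\ge1-7\rho$. Finally, by (2) and the monotonicity of $m\beta(m)$,
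$$
\Delta\le\frac{\tilde m\Delta}N+7\rho\Delta\le\frac1N\sqrt{\frac{N\beta(N)}2}+63s\rho^2.
$$
This is the stated bound. ∎

*Proof of Theorem 3.* Work on the events of Theorem 2 and Lemma 5, which together have probability at least $1-2\delta$. Fix $t\le T$ and $j$ with $N=N_j\ge1$.

First suppose that $\hat S_j<S_j$. Let $z\le j$ be the last position with a hit, and let $N'=N_z\ge N$. Then $\hat S_z=\hat S_j$ and $S_z\ge S_j$, so the error at $j$ is at most the error at $z$. By Lemma 5, the pair $(z,N')$ is not deficient. If $S_z\ge100\ell(N')/N'$, apply Lemma 6. Otherwise, the error is at most $S_z<100\ell(N')/N'$. In both cases it is at most $\varepsilon(N')\le\varepsilon(N)$.

Next suppose that $\hat S_j>S_j$. Put $\ell=\ell(N)$ and $i=\lfloor\max\{NS_j,100\ell\}\rfloor+1$, so that
$$
S_j<\frac iN\le S_j+\frac{100\ell+1}N.
$$
If $i>N$, the error is at most $1-S_j\le(100\ell+1)/N$. Otherwise let $z=z_{N,i}$. Then $z<j$, and $i/N\le S_z\le(i+1)/N$, because each position has mass at most $1/T\le1/N$. Therefore
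$$
\hat S_j-S_j\le\hat S_z-S_z+\frac{100\ell+2}N.
$$
If $z=0$, then $\hat S_z=S_z$. If $z\ge1$, then $N_z\ge N$, and Lemmas 5 and 6 apply to $(z,N)$. In either case the right-hand side is at most $\varepsilon(N)$. ∎
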